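\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem Statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BL}{d_{\mathrm{BL}}}

\title{The Optimal Depth of Residual Flows for Bounded Density Ratios\\ Is Doubly Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual flows are generative models built by composing Lipschitz perturbations of the identity. We determine how many blocks they need to approximate a target whose density is within a factor $\Lambda$ of the Gaussian source, with no smoothness assumed. In dimension $d\ge2$, we prove that $O(\log d+\log\Lambda+\log\log\frac1\delta)$ blocks achieve Wasserstein error $\delta$. The error therefore decays doubly exponentially in the depth. For small $\delta$ the bound is optimal up to a universal constant. The optimal order $\log\log\frac1\delta$ also holds in maximum mean discrepancy with Mat\'ern kernels, and in total variation and Kullback--Leibler divergence for densities of bounded variation. With a Gaussian kernel and a density ratio that is constant outside a fixed ball, the optimal order is $\log\log\log\frac1\delta$.
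\end{abstract}

\section{Introduction}\label{sec:intro}

A residual flow generates data by passing a simple random vector through a sequence of blocks $\Id+f_i$, where each $f_i$ is a contraction \citep{behrmann2019,chen2019}. The contraction makes a block invertible, but it also limits how much one block can do. The basic question about these models is thus how many blocks are needed to reach error $\delta$.

\citet{kong2021} showed that $O(\log\frac1\delta)$ blocks suffice in the maximum mean discrepancy (MMD) of certain finite-dimensional kernels. This rate looks like a natural limit. A block changes distances by at most a factor of two, and a rough target can have structure at each of the $\log\frac1\delta$ dyadic scales between $\delta$ and $1$. One expects to spend a block on every scale.

We show that exponentially fewer blocks are enough. Let the source be the standard Gaussian on $\R^d$, $d\ge2$, and let the target have any measurable density within a factor $\Lambda\ge2$ of it. We prove that the number of blocks needed for Wasserstein error $\delta$ is, in the worst case,
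\begin{equation}\label{eq:main}
\Theta\Big(\log\Lambda+\log\log\frac1\delta\Big)
\qquad\text{for all }\delta\le\min\{e^{-Cd},\Lambda^{-1}\}.
\end{equation}
All constants here are universal. For larger $\delta$ the upper bound holds with an extra term $\log d$ (see \textbf{Theorem}~\ref{thm:upper} and \textbf{Theorem}~\ref{thm:lower}). The upper bound comes from an exact representation result, in which the depth is doubly logarithmic in the Lipschitz constant of the density ratio (see \textbf{Theorem}~\ref{thm:exact}).

The difficulty is that each block must now serve many scales at once. In one dimension this is automatic, since the derivative of the increasing transport map is a ratio of densities. In higher dimensions the densities control only the determinant of the Jacobian. Stretching in one direction and compression in another can accumulate from scale to scale.

We remove this accumulation by first applying a random shear $(x,y)\mapsto(x+a(y),y)$, where $y$ is a single coordinate and $a$ oscillates at all the relevant scales. After the shear, the density ratio looks like a function of $y$ alone near every point and at every small scale. The diffusion flow then behaves as it does in one dimension. Its map across all the small scales is monotone and well conditioned, so it factors into $O(\log\Lambda)$ blocks. The slope of the shear is polynomial in the number of scales, and a shear costs only the logarithm of its slope. This gives the term $\log\log\frac1\delta$.

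In summary, we find the optimal depth of residual flows for bounded density ratios in Wasserstein distance, in total variation and Kullback--Leibler (KL) divergence, and in MMD with the standard characteristic kernels (see \textbf{Theorem}~\ref{thm:mmd}).

\section{Related Work}\label{sec:related}

Our model and question come from \citet{kong2021}. Their result allows arbitrary sources and targets. However, its proof requires the gradients of the kernel features to be linearly independent, so the MMD compares at most $d$ statistics. They ask for a theory in more general integral probability metrics and in $f$-divergences. We work with metrics that separate all distributions, and restrict the density ratio instead.

Later work established universality in strong metrics. \citet{alvarez2025} construct continuous-time flows that approximate targets in relative entropy. \citet{iske2026} use the probability flow of a diffusion to show that bi-Lipschitz images of a Gaussian are dense in $L^1$. This flow also defines the transport map of \citet{kim2012}, whose regularity for log-Lipschitz perturbations was studied by \citet{fathi2024}. It is one ingredient of our construction. Its standard estimate, \eqref{eq:oulip} below, gives depth of order $\log\frac1\delta$ for our targets. We know of no published bound of smaller order for this class.

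Known limitations of Lipschitz flows include those of \citet{kong2020}, \citet{cornish2020}, \citet{salmona2022} and \citet{verine2023}. The arguments that apply to arbitrary Lipschitz blocks exploit regions of very high or very low density, and the term $\log\Lambda$ in \eqref{eq:main} is of this kind. The term $\log\log\frac1\delta$ persists when the density ratio is arbitrarily close to one.

The closest work in geometry concerns prescribed Jacobians. A density bounded above and below is the Jacobian of a H\"older homeomorphism \citep{riviere1996,mcmullen1998}, but need not be the Jacobian of a bi-Lipschitz map \citep{burago1998,mcmullen1998}. \citet{dymond2019} also rule out the modulus $t(\log\frac1t)^{\alpha_0}$ for some $\alpha_0(d)>0$. Our lower bound adapts the nested patterns and the stretching argument of these papers. We add a comparison of masses that tolerates approximation error and has an exponent independent of $d$.

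For upper bounds, control of distortion does not give logarithmic depth. There are $L$-bi-Lipschitz maps of the plane that need $\Omega(L)$ factors of bounded distortion \citep{freedman1988}. Smooth maps can be factored into near-identity maps \citep{bartlett2018}, with bounds that depend on their smoothness. We build the transport from pieces that each factor at logarithmic cost. The random shear is inspired by regularization by noise, in which averaging along an irregular path smooths a function \citep{davie2007,catellier2016}. The fact that oscillation in a single coordinate is harmless is classical, and was recently applied to separated nets by \citet{haynes2026}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, $\Lambda\ge2$ and $R\ge1$. We write $B_R$ for the ball of radius $R$ about the origin, $\|\cdot\|$ for the operator norm of a matrix, and $F\#q$ for the image of a distribution $q$ under $F$. The standard Gaussian distribution and its density are both denoted by $\gamma$, or by $\gamma_m$ in dimension $m$, and $\xi\sim\gamma$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

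\begin{definition}[Residual flows, \citealp{kong2021}]
A block is a map $\Id+f$ with $f:\R^d\to\R^d$ and $\Lip(f)\le\frac12$. The class $\F_N$ consists of all compositions of $N$ blocks.
\end{definition}

Every $F\in\F_N$ is a bijection with $\Lip(F)\le(3/2)^N$ and $\Lip(F^{-1})\le2^N$.

\begin{definition}[Bounded density ratios]
The class $\PP(\Lambda)$ consists of the probability distributions $p=\rho\gamma$ with $\Lambda^{-1}\le\rho\le\Lambda$. The subclass $\PP(\Lambda,R)$ consists of those for which $\rho$ is constant outside $B_R$.
\end{definition}

We write $\int|\nabla\rho|\,d\gamma$ for the Gaussian-weighted total variation of $\rho$, which can be finite when $\rho$ has jumps. Besides the Wasserstein distance $W_2$, we use the bounded Lipschitz distance
\[
\BL(q,p)=\sup\Big\{\Big|\int\psi\,d(q-p)\Big|:\ \|\psi\|_\infty\le1,\ \Lip(\psi)\le1\Big\}.
\]
It satisfies $\BL\le W_2$ and $\BL\le2\,\TV\le\sqrt{2\,\KL}$.

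Next, we recall the Ornstein--Uhlenbeck flow. Let $g_r$ be the centered Gaussian density with covariance $r^2I$, in any dimension. Differentiating the kernel gives
\begin{equation}\label{eq:kernel}
|\nabla(h*g_r)|\le\|h\|_\infty/r,\qquad \|\nabla^2(h*g_r)\|\le2\|h\|_\infty/r^2 .
\end{equation}
For $u\gamma\in\PP(\lambda)$ and $t>0$, put
\[
\sigma=\sigma(t)=\sqrt{1-e^{-2t}},\qquad u_t(z)=(u*g_\sigma)(e^{-t}z),\qquad v_t=-\nabla\log u_t .
\]
Then $u_t\gamma$ is the law of $e^{-t}X+\sigma\xi$, where $X\sim u\gamma$ is independent of $\xi$. It solves the continuity equation with velocity $v_t$. If $u$ is Lipschitz, then $\|v_t\|_\infty\le\lambda e^{-t}\Lip(u)$, and \eqref{eq:kernel} gives
\begin{equation}\label{eq:oulip}
\Lip(v_t)\le C\lambda^4\min\{1,\sigma\Lip(u)\}\frac{e^{-2t}}{\sigma^2},
\qquad\text{where}\qquad \frac{e^{-2t}}{\sigma^2}\,dt=\frac{d\sigma}{\sigma}.
\end{equation}
Both bounds are integrable on $(0,\infty)$. Hence the flow $Z_t$ of $v_t$, with $Z_0=\Id$, exists for $0\le t\le\infty$. It satisfies $Z_t\#(u\gamma)=u_t\gamma$ and $Z_\infty\#(u\gamma)=\gamma$.

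\begin{problem}
Given $d$, $\Lambda$ and $\delta$, what is the least $N$ such that every $p\in\PP(\Lambda)$ is within distance $\delta$ of $F\#\gamma$ for some $F\in\F_N$?
\end{problem}

We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:mmd} treats MMD.

\section{An Upper Bound with Random Shears}\label{sec:upper}

In this section, we represent targets with a Lipschitz density ratio exactly, and then approximate general targets by smoothing. We begin with three ways of producing residual flows.

\begin{lemma}\label{lem:factor}
\begin{enumerate}
\item[(a)] Let $L\ge2$. If $T:\R^d\to\R^d$ is $L$-Lipschitz and $\langle Tz-T\bar z,z-\bar z\rangle\ge|z-\bar z|^2/L$ for all $z,\bar z$, then $T\in\F_N$ with $N\le C\log L$.
\item[(b)] If $F\in\F_N$, then $F^{-1}\in\F_{N'}$ with $N'\le CN$.
\item[(c)] If a vector field satisfies $\int\Lip(v_t)\,dt\le A$ and $\int\|v_t\|_\infty\,dt<\infty$ over a time interval, then its flow map over that interval is in $\F_N$ with $N\le C(A+1)$.
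\end{enumerate}
\end{lemma}

Fix $H\ge3$, which will bound the Lipschitz constant of the density ratio. Let $K$ be the least power of two with
\begin{equation}\label{eq:K}
K\ge C_0\,dR\Lambda\log H,
\end{equation}
where $C_0$ is a sufficiently large universal constant. None of the exponents below depends on $C_0$. Set
\[
r_j=2^{-j},\qquad j_0=200\log_2K,\qquad\text{and define $t_0$ by }\ \sigma(t_0)=4r_{j_0}=4K^{-200}.
\]
Write $z=(x,y)\in\R^{d-1}\times\R$.

\begin{definition}
A map is cheap if it belongs to $\F_N$ with $N\le C\log K$.
\end{definition}

Cheap maps are $K^C$-bi-Lipschitz. They are closed under inversion and under a bounded number of compositions. By \textbf{Lemma}~\ref{lem:factor}(a), the rescaling $D_s(x,y)=(x,sy)$ is cheap when $K^{-C}\le s\le K^C$. To show that a map $T$ is cheap, it is therefore enough to show that $D_s\circ T\circ D_s^{-1}$ is cheap for such an $s$.

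The next lemma is the key step. A single shear improves the gradient bound \eqref{eq:kernel} in all the $x$ directions, at every point and at about $K$ scales simultaneously.

\begin{lemma}\label{lem:shear}
Let $f:\R^d\to[-1,1]$ be a Borel function that vanishes outside $B_R$. There is $a:\R\to\R^{d-1}$ with $\|a\|_\infty\le K^{-100}$ and $\Lip(a)\le K^{122}$ such that $f^a(x,y)=f(x-a(y),y)$ satisfies
\[
r_j\|\nabla_x(f^a*g_{r_j})\|_\infty\le K^{-14}\qquad\text{for all }j_0\le j\le K.
\]
\end{lemma}

When the $x$ derivatives are this small, the distortion of the Ornstein--Uhlenbeck flow does not accumulate across scales.

\begin{lemma}\label{lem:fine}
Let $u\gamma\in\PP(2\Lambda,R+2)$ with $u$ Lipschitz, and put $\epsilon_j=r_j\|\nabla_x(u*g_{r_j})\|_\infty$. If $\sum_{j\ge j_0}\epsilon_j\le K^{-11}$, then $Z_{t_0}$ satisfies the hypothesis of \textbf{Lemma}~\ref{lem:factor}(a) with $L=16\Lambda^2$.
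\end{lemma}

Only $O(\log K)$ scales remain after time $t_0$. Continuing the same flow would multiply this count by a factor that depends on $\Lambda$. We avoid that factor with a second random map, which rotates $x$ by an amount depending on $y$.

\begin{lemma}\label{lem:coarse}
For every $u\gamma\in\PP(2\Lambda,R+2)$, some cheap map sends $u_{t_0}\gamma$ to $\gamma$.
\end{lemma}

Together these lemmas give an exact representation.

\begin{theorem}\label{thm:exact}
Let $p=\rho\gamma\in\PP(\Lambda,R)$ with $\Lip(\rho)\le H$, where $H\ge3$. Then $p=F\#\gamma$ for some $F\in\F_N$ with
\[
N\le C\,(\log d+\log R+\log\Lambda+\log\log H).
\]
\end{theorem}

The proof is in Section~\ref{app:exact}. It transports $p$ to $\gamma$ by a truncated version of the shear, followed by the maps of \textbf{Lemma}~\ref{lem:fine} and \textbf{Lemma}~\ref{lem:coarse}. A general target can be approximated with $H$ polynomial in $d\Lambda/\delta$, which yields our main upper bound.

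\begin{theorem}\label{thm:upper}
Let $p=\rho\gamma\in\PP(\Lambda)$ and $0<\delta\le\frac13$. There is $F\in\F_N$ with
\[
N\le C\Big(\log d+\log\Lambda+\log\log\frac1\delta\Big)
\qquad\text{and}\qquad W_2(F\#\gamma,p)\le\delta .
\]
If also $\int|\nabla\rho|\,d\gamma\le1/\delta$, then for the same $F$ each of $\TV(F\#\gamma,p)$, $\KL(p\,\|\,F\#\gamma)$ and $\KL(F\#\gamma\,\|\,p)$ is at most $\delta$.
\end{theorem}

The proof is in Section~\ref{app:upper}. The Wasserstein bound also holds when the blocks are neural networks. \citet[Theorem~1]{goujon2026} shows that ReLU networks whose weight matrices have spectral norm at most one are dense among $1$-Lipschitz maps, uniformly on compact sets. Approximate each $2f_i$ by such networks. The resulting flows converge to $F$ pointwise and are uniformly Lipschitz, so they converge in $L^2(\gamma)$. This preserves the number of blocks but does not bound the size of a block.

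\section{A Matching Lower Bound with Nested Stripes}\label{sec:lower}

In this section, we show that one fixed target, arbitrarily close to the Gaussian, needs order $\log\log\frac1\delta$ blocks for all small $\delta$. The idea, due to \citet{burago1998} and \citet{mcmullen1998}, is that a row of alternately heavy and light cells forces extra stretching. A Lipschitz map can absorb this only a limited number of times.

Fix $0<\epsilon\le\frac12$ and a sufficiently large integer $L_0$ depending only on $\epsilon$. We now write $z=(z',z'')\in\R^2\times\R^{d-2}$.

\begin{definition}\label{def:hard}
For an integer $L\ge L_0$, let
\[
k=2L^6,\qquad M=2L^7,\qquad h_j=M^{-3k-2j}\quad(0\le j\le k).
\]
Let $Q_L\subset\R^2$ be the square with center $(1/L,0)$ and side $20h_0$, with coordinates $(s,t)$ measured from its center. For $1\le j\le k$, let $Y_j=Mh_j\mathbb{Z}+[0,h_j)$. On $Q_L$, put $f_L(s,t)=(-1)^{\lfloor s/h_j\rfloor}$, where $j$ is the largest index with $t\in Y_j$. Put $f_L=0$ if there is no such index, and also outside $Q_L$.

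Let $f=\sum_{L\ge L_0}f_L$ and $c_0=\min_{|z'|\le1}\gamma_2(z')$. Let $\chi(z'')$ equal $1$ for $|z''|\le2\sqrt d$, equal $0$ for $|z''|\ge2\sqrt d+1$, and be linear in $|z''|$ in between. The hard target is $p_*=\rho_*\gamma$, where
\[
\rho_*(z)=1+\epsilon c_0\,f(z')\chi(z'')/\gamma_2(z').
\]
\end{definition}

A \emph{cell of level $j$} is a square of the $h_j$-grid in $Q_L$ whose $t$ coordinates lie in $Y_j$. It is \emph{heavy} if $\lfloor s/h_j\rfloor$ is even and \emph{light} otherwise. For a map $\mathbf G$ from $\R^2$ to a Hilbert space, write
\[
\partial^j\mathbf G(w)=\frac{\mathbf G(w+h_je_1)-\mathbf G(w)}{h_j}.
\]
The next lemma finds a heavy cell whose image is almost a translate of the image of its light neighbor.

\begin{lemma}\label{lem:flat}
If $\mathbf G$ is $L$-Lipschitz, then there are $j\in\{1,\dots,k\}$, a point $\bar w$, and a heavy cell $A$ of level $j$ such that $A+h_je_1\subset Q_L$ and
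\[
\frac1{h_j^2}\int_A\|\partial^j\mathbf G(w)-\partial^{j-1}\mathbf G(\bar w)\|^2\,dw\le4L^{-4}.
\]
\end{lemma}

We apply this to the inverse of the flow. A small, slowly varying translation almost preserves $\gamma$. The flow therefore cannot give the heavy cell much more mass than the light one, although the target does.

\begin{lemma}\label{lem:gap}
Let $L\ge L_0$ be an integer with $L^7\ge d$. If $F$ is a bijection of $\R^d$ and both $F$ and $F^{-1}$ are $L$-Lipschitz, then $\BL(F\#\gamma,p_*)>\exp(-L^7)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] The target $p_*$ belongs to $\PP(2,4\sqrt d)$ and satisfies $|\rho_*-1|\le\epsilon$ and $\int|\nabla\rho_*|\,d\gamma\le1$. There is $C_\epsilon$, depending only on $\epsilon$, such that for $\delta\le e^{-C_\epsilon d}$, every $F\in\F_N$ with $\BL(F\#\gamma,p_*)\le\delta$ has
\[
N\ge\frac17\log_2\log\frac1\delta .
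\]
\item[(b)] For $\Lambda\ge100$, there is $p\in\PP(\Lambda)$ such that every $F\in\F_N$ with $\BL(F\#\gamma,p)\le1/\Lambda$ has $N\ge\log(\Lambda/4)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:lower}. \textbf{Theorem}~\ref{thm:upper} and \textbf{Theorem}~\ref{thm:lower} together prove \eqref{eq:main}, because $\log d\le\log\log\frac1\delta$ in the stated range. Part (a) also shows that the order $\log\log\frac1\delta$ is optimal in total variation and in both KL divergences.

\section{Tight Bounds in Maximum Mean Discrepancy}\label{sec:mmd}

In this section, we return to the metric of \citet{kong2021}. For a translation-invariant kernel with spectral density $S$, the MMD \citep{gretton2012} is given by
\[
\MMD(q,p)^2=\int|\hat q(\omega)-\hat p(\omega)|^2S(|\omega|)\,d\omega,
\]
where $\hat q$ and $\hat p$ are characteristic functions. Mat\'ern kernels have $S(r)\propto(1+\ell^2r^2)^{-\nu-d/2}$, and Gaussian kernels have $S(r)\propto e^{-\ell^2r^2/2}$, with $\ell,\nu>0$. In this section and its proofs, constants may depend on $d$, $\Lambda$, $R$ and the kernel.

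A Gaussian kernel is almost blind to high frequencies. This lets us replace the target by a much smoother one before applying \textbf{Theorem}~\ref{thm:exact}.

\begin{lemma}\label{lem:smooth}
Fix a Gaussian kernel. For all sufficiently small $\delta$ and every $p\in\PP(\Lambda,R)$, there is $\tilde\rho\gamma\in\PP(2\Lambda,R+2)$ with $\Lip(\tilde\rho)\le C(\log\frac1\delta)^4$ and $\MMD(\tilde\rho\gamma,p)\le\delta$.
\end{lemma}

\begin{theorem}\label{thm:mmd}
Fix $d\ge2$, $\Lambda\ge2$ and $R\ge4\sqrt d$. As $\delta\to0$, the least number of blocks that achieves $\MMD(F\#\gamma,p)\le\delta$ is
\begin{enumerate}
\item[(a)] $\Theta(\log\log\frac1\delta)$ in the worst case over $p\in\PP(\Lambda)$, for a Mat\'ern kernel;
\item[(b)] $\Theta(\log\log\log\frac1\delta)$ in the worst case over $p\in\PP(\Lambda,R)$, for a Gaussian kernel.
\end{enumerate}
The single target $p_*$ attains both lower bounds.
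\end{theorem}

The proof is in Section~\ref{app:mmd}. \citet{kong2021} ask that the squared MMD fall to $\delta$ times its initial value. For a fixed target $p\ne\gamma$, this replaces $\delta$ by a constant multiple of $\sqrt\delta$ and leaves both orders unchanged.

\section{Conclusions}\label{sec:conclusion}

When the target density is comparable to the Gaussian source, the best worst-case Wasserstein error of an $N$-block residual flow is $\exp(-\exp(\Theta(N)))$. Regions of low density cost a logarithm of the density ratio, while roughness costs only a double logarithm of the resolution. The second cost is unavoidable in every dimension $d\ge2$.

Several questions remain. We do not know whether the term $\log d$ is needed at moderate accuracy, or whether the Gaussian-kernel rate holds on all of $\PP(\Lambda)$. Our constants are large, and the construction uses full knowledge of the target. It would be useful to know how large each block must be to attain the optimal depth, and whether training can find flows of this kind.

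\newpage
\appendix

\section{Omitted Proofs}

\subsection{Proof of \textbf{Lemma}~\ref{lem:factor}}
\begin{proof}
(a) For $s\ge0$, the map $T_s=T+s\,\Id$ is Lipschitz and strongly monotone. It is therefore a bijection, and $\Lip(T_s^{-1})\le(s+1/L)^{-1}$. Hence
\[
T_{s'}\circ T_s^{-1}=\Id+(s'-s)T_s^{-1}
\]
is a block whenever $|s'-s|\le\frac12(s+1/L)$. Start from $s=2L$ and halve $s+1/L$ repeatedly, shortening the last step so as to end at $s=0$. This writes $T$ as $T_{2L}$ followed by $O(\log L)$ blocks. Finally, $T_{2L}=2L(\Id+T/(2L))$ is one block followed by $O(\log L)$ dilations with factors in $[1,\frac32]$.

(b) A block $T$ satisfies $\langle Tz-T\bar z,z-\bar z\rangle\ge\frac12|z-\bar z|^2\ge\frac29|Tz-T\bar z|^2$, and its inverse is $2$-Lipschitz. So (a) applies to $T^{-1}$ with $L=5$.

(c) Split the interval into $O(A+1)$ pieces, on each of which $\int\Lip(v_t)\,dt\le\log\frac32$. By Gr\"onwall's inequality, the flow map $Z$ over one piece has $\Lip(Z-\Id)\le e^{\log(3/2)}-1=\frac12$.
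\end{proof}

\subsection{Proof of \textbf{Lemma}~\ref{lem:shear}}
\begin{proof}
Let $M=K^{60}$ and $\tau(s)=\max\{0,\min\{s,1-s\}\}$. Take independent vectors $\beta_{j,k}$, uniform on $[-1,1]^{d-1}$, and set
\[
a=\sum_{j=j_0}^Ka_j,\qquad a_j(y)=Mr_j\sum_{k\in\mathbb Z}\tau\Big(\frac{My}{r_j}-k\Big)\beta_{j,k}.
\]
For every outcome, $\|a\|_\infty\le\sqrt d\,Mr_{j_0}\le K^{-100}$ and $\Lip(a)\le K\sqrt d\,M^2\le K^{122}$.

Fix $j$, a coordinate $i\le d-1$ and a point $z_0=(x_0,y_0)$, and write $r=r_j$. Let $f_y=f(\cdot,y)*g_r$, the convolution being in $\R^{d-1}$. Then
\[
X(z_0):=r\,\partial_i(f^a*g_r)(z_0)=\int_\R g_r(y_0-y)\,h(y)\,dy,
\qquad h(y)=r\,\partial_if_y(x_0-a(y)).
\]
We have $|f_y|\le1$, and $|h|\le1$ by \eqref{eq:kernel}. Condition on all $a_l$ with $l\ne j$. On the interval $I_k=\frac rM[k,k+1)$, the function $h$ then depends only on $\beta_{j,k}$.

First, we bound the conditional mean. Fix $y$ in the interior of $I_k$ and write $\tau=\tau(My/r-k)$. The $i$-th coordinate of $a_j(y)$ is uniform on an interval of length $2Mr\tau$ and is independent of the other coordinates. The integral of $\partial_if_y$ along any segment in direction $e_i$ has absolute value at most $2$. Therefore
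\[
|\E h(y)|\le\min\{1,(M\tau)^{-1}\}\le(M\tau)^{-1/2}.
\]
Since $\int_0^1\tau(s)^{-1/2}ds<3$ and $\sum_k|I_k|\sup_{y\in I_k}g_r(y_0-y)\le2$, we get $|\E X(z_0)|\le6M^{-1/2}$.

Next, we bound the fluctuation. The contributions of the intervals $I_k$ are conditionally independent. Their absolute values are at most $c_k=\int_{I_k}g_r(y_0-y)\,dy$, and $\sum_kc_k^2\le\max_kc_k\le1/M$. Hoeffding's inequality gives, conditionally and hence unconditionally,
\[
\mathbb P\big(|X(z_0)|>6M^{-1/2}+M^{-1/4}\big)\le2e^{-\sqrt M/2}=2e^{-K^{30}/2}.
\]

By \eqref{eq:kernel}, $X$ is $(2/r)$-Lipschitz in $z_0$. The ball $B_{R+2}$ has an $(r/M)$-net with at most $(9KM2^K)^d\le e^{K^3}$ points. A union bound over these nets, $i$ and $j$ gives an outcome for which
\[
|X(z_0)|\le6M^{-1/2}+M^{-1/4}+2/M\le2K^{-15}
\]
for all $z_0\in B_{R+2}$ and all $i,j$. Since $2\sqrt d\le K$, the claim holds on $B_{R+2}$.

Finally, $f^a$ vanishes outside $B_{R+1}$. At a point outside $B_{R+2}$, differentiating the kernel and applying Cauchy--Schwarz gives
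\[
r|\nabla(f^a*g_r)|\le\mathbb P(r|\xi|\ge1)^{1/2}\le\sqrt d\,r\le K^{-14}.\qedhere
\]
\end{proof}

\subsection{Proof of \textbf{Lemma}~\ref{lem:fine}}
\begin{proof}
Put $\lambda=2\Lambda$ and $\mu=2\lambda^2$. For $0<t\le t_0$, write $U=u*g_\sigma$ and choose $j\ge j_0$ with $2r_j<\sigma\le4r_j$. Then $U=(u*g_{r_j})*g_s$ for some $s\ge r_j$. For a unit vector $\theta\perp e_d$, \eqref{eq:kernel} gives
\[
|\partial_\theta U|\le\frac{4\epsilon_j}\sigma,\qquad
|\nabla\partial_\theta U|\le\frac{16\epsilon_j}{\sigma^2},\qquad
|\nabla U|\le\frac\lambda\sigma .
\]
Since $U\ge1/\lambda$, the symmetric matrix $Dv_t=-\nabla^2\log u_t$ satisfies $|Dv_t\,\theta|\le20\lambda^3\epsilon_je^{-2t}/\sigma^2$. Its $(d,d)$ entry equals its trace minus the other diagonal entries. Thus
\[
Dv_t=(\operatorname{div}v_t)\,e_de_d^\top+E_t,
\qquad\|E_t\|\le20(d+1)\lambda^3\epsilon_j\frac{e^{-2t}}{\sigma^2}.
\]
Integrating over each dyadic range of $\sigma$, we obtain
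\begin{equation}\label{eq:eta}
\eta:=\int_0^{t_0}\sup_z\|E_t(z)\|\,dt\le20(d+1)\lambda^3K^{-11}\le\frac1{4\mu^3}.
\end{equation}

Next, we control the divergence by conservation of mass. Let $c$ be the value of $u$ outside $B_{R+2}$. For any unit vector $\theta$,
\[
\partial_\theta U(z)=\sigma^{-1}\E\big[\langle\theta,\xi\rangle\,(u-c)(z+\sigma\xi)\big].
\]
The integrand vanishes unless $|z|\le R+2+|\xi|$, so $|z||\nabla U(z)|\le\lambda(R+2+\sqrt d)/\sigma$. It follows that $|\langle z,v_t(z)\rangle|\le K^3/\sigma$. Also $\int_0^{t_0}dt/\sigma\le2\sigma(t_0)=8K^{-200}$. Along any trajectory $z_t=Z_t(z)$, we therefore have $\gamma(z_s)/\gamma(z_t)\in[\frac12,2]$ for $0\le s\le t\le t_0$. The continuity equation now gives
\[
m_{s,t}:=\exp\int_s^t\operatorname{div}v_{t'}(z_{t'})\,dt'
=\frac{u_s(z_s)\gamma(z_s)}{u_t(z_t)\gamma(z_t)}\in[\mu^{-1},\mu].
\]

Let $A_{s,t}=\operatorname{diag}(1,\dots,1,m_{s,t})$. By variation of constants, $J_t=DZ_t(z)$ satisfies
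\[
J_t=A_{0,t}+\int_0^tA_{s,t}\,E_s(z_s)\,J_s\,ds .
\]
Since $\mu\eta\le\frac12$, this implies $\sup_{t\le t_0}\|J_t\|\le2\mu$. By \eqref{eq:eta}, it then implies $\|J_{t_0}-A_{0,t_0}\|\le2\mu^2\eta\le1/(2\mu)$. Hence $\langle J_{t_0}\theta,\theta\rangle\ge1/(2\mu)$ for every unit vector $\theta$ and every $z$. Integrating along segments proves the claim with $L=2\mu=16\Lambda^2$.
\end{proof}

\subsection{Proof of \textbf{Lemma}~\ref{lem:coarse}}
\begin{proof}
Put $\lambda=2\Lambda$, $U=u_{t_0}$ and $R'=2R+6$, and let $c$ be the value of $u$ outside $B_{R+2}$. Then $\lambda^{-1}\le U\le\lambda$ and $\Lip(U)\le K^{201}$. For $|x|\ge R'$,
\begin{equation}\label{eq:far}
|U(x,y)-c|\le\lambda\,\mathbb P(\sigma(t_0)|\xi|\ge1)\le c/4 .
\end{equation}

We will use the following one-dimensional fact. Let $\nu$ be a smooth log-concave probability density on an interval, with distribution function $G$. Let $\kappa^{-1}\le h\le\kappa$ and $\int h\,d\nu=1$. The increasing map $T$ defined by $G(T(s))=\int_{-\infty}^sh\,d\nu$ sends $h\nu$ to $\nu$, and
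\begin{equation}\label{eq:oned}
\kappa^{-1}\le\frac{\nu(T(s))}{\nu(s)}\le\kappa,\qquad \kappa^{-2}\le T'(s)\le\kappa^2 .
\end{equation}
To see this, note that $I=\nu\circ G^{-1}$ is positive and concave on $(0,1)$, since $I'=(\log\nu)'\circ G^{-1}$. Hence $I(\alpha')/I(\alpha)$ lies between $\alpha'/\alpha$ and $(1-\alpha')/(1-\alpha)$. For $\alpha=G(s)$ and $\alpha'=G(T(s))$, both of these ratios are in $[\kappa^{-1},\kappa]$. This gives the first bound. The second follows from $T'=h\nu/(\nu\circ T)$.

\emph{Step 1: make the $x$ marginal nearly radial.} Suppose $d\ge3$, and let $M=K^{60}$. Take independent Haar rotations $O_0,\dots,O_{M-1}\in SO(d-1)$, and write $O_k=e^{A_k}$ with $A_k$ skew-symmetric and $\|A_k\|\le\pi$. Let $\Phi$ be the distribution function of $\gamma_1$, and define
\[
A(y)=\sum_k\tau(M\Phi(y)-k)A_k,\qquad \tau(s)=\max\{0,\min\{1,Ms,M(1-s)\}\}.
\]
Let $\chi$ equal $1$ on $[0,R']$, equal $0$ on $[2R',\infty)$, and be linear in between. The map
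\[
Q(x,y)=\big(e^{\chi(|x|)A(y)}x,\ y\big)
\]
rotates each sphere $\{|x|=s\}\times\{y\}$, so it preserves $\gamma$. It is the time-one flow of the bounded field $(\chi(|x|)A(y)x,0)$, which is $3\pi$-Lipschitz in $x$ and $K^C$-Lipschitz in $y$. After conjugation by $D_s$ with $s=K^C$, the field is $C$-Lipschitz. So $Q$ is cheap by \textbf{Lemma}~\ref{lem:factor}(c).

The map $Q^{-1}$ sends $U\gamma$ to $U_1\gamma$, where $U_1=U\circ Q$. Define
\[
\bar U(x)=\int U_1(x,y)\,d\gamma_1(y),\qquad b(x)=\E\int U(O_0x,y)\,d\gamma_1(y).
\]
The functions $U_1$, $\bar U$ and $b$ take values in $[\lambda^{-1},\lambda]$, are $K^C$-Lipschitz, and have Gaussian mean one. Moreover, $b$ is radial. We claim that for some choice of the rotations,
\begin{equation}\label{eq:radial}
\tfrac12\le\bar U/b\le2 .
\end{equation}
For $|x|\ge R'$, this follows from \eqref{eq:far}. For $|x|\le R'$, the value $\bar U(x)$ is within $2\lambda/M$ of
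\[
X(x)=\sum_k\int_{\{k\le M\Phi(y)<k+1\}}U(O_kx,y)\,d\gamma_1(y).
\]
This is a sum of $M$ independent terms in $[0,\lambda/M]$, and $\E X(x)=b(x)$. By Hoeffding's inequality, the probability that $|X(x)-b(x)|>1/(8\lambda)$ is at most $2\exp(-M/(32\lambda^4))$. Both $X$ and $b$ are $K^{201}$-Lipschitz. A union bound over a net with $K^{Cd}$ points gives an outcome with $|X-b|\le1/(4\lambda)$ for all $|x|\le R'$. Then $|\bar U-b|\le1/(2\lambda)\le b/2$, which proves \eqref{eq:radial}.

If $d=2$, take $Q=\Id$, $U_1=U$ and $b=\bar U$ instead.

\emph{Step 2: correct the conditional law of $y$.} This is one step of the Knothe--Rosenblatt rearrangement. For each $x$, apply \eqref{eq:oned} with $\nu=\gamma_1$, $h=U_1(x,\cdot)/\bar U(x)$ and $\kappa=\lambda^2$, and call the resulting map $T(x,\cdot)$. Then $(x,y)\mapsto(x,T(x,y))$ sends $U_1\gamma$ to $\bar U\gamma$. It is locally Lipschitz, $\partial_yT\in[\lambda^{-4},\lambda^4]$, and almost everywhere
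\[
\gamma_1(T)\,\nabla_xT=\int_{-\infty}^y\nabla_xh\,d\gamma_1=-\int_y^\infty\nabla_xh\,d\gamma_1 .
\]
Since $\min\{\Phi(y),1-\Phi(y)\}\le2\gamma_1(y)$, the first bound in \eqref{eq:oned} gives $|\nabla_xT|\le K^C$. Conjugation by $D_s$ multiplies $\nabla_xT$ by $s$ and preserves the range of $\partial_yT$. For a suitable $s=K^{-C}$, the conjugate satisfies \textbf{Lemma}~\ref{lem:factor}(a) with $L=2\lambda^4$. So this map is cheap.

\emph{Step 3: correct the radial law of $x$.} If $d\ge3$, apply \eqref{eq:oned} with $\nu$ the law of $|x|$ under $\gamma_{d-1}$, which is log-concave, with $h$ the radial profile of $b$, and with $\kappa=\lambda$. Put $\hat T(x)=T(|x|)\,x/|x|$. Its Jacobian is symmetric, with eigenvalues $T'(|x|)$ and $T(|x|)/|x|$. Both lie in $[\lambda^{-2},\lambda^2]$, because $T(0)=0$. If $d=2$, let $\hat T$ be the map of \eqref{eq:oned} for $\nu=\gamma_1$ and $h=b$.

In both cases, $(x,y)\mapsto(\hat T(x),y)$ is cheap by \textbf{Lemma}~\ref{lem:factor}(a) and sends $b\gamma$ to $\gamma$. It therefore sends $\bar U\gamma$ to $U_2\gamma$, where $U_2=(\bar U/b)\circ\hat T^{-1}$.

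\emph{Step 4: remove the remaining factor.} By \eqref{eq:radial}, $\frac12\le U_2\le2$, and $\Lip(U_2)\le K^C$. For the Ornstein--Uhlenbeck flow started from $U_2\gamma$, \eqref{eq:oulip} gives
\[
\int_0^\infty\Lip(v_t)\,dt\le C\int_0^1\min\{1,K^C\sigma\}\frac{d\sigma}\sigma\le C\log K .
\]
Its limit map is cheap by \textbf{Lemma}~\ref{lem:factor}(c) and sends $U_2\gamma$ to $\gamma$. Composing the four maps proves the lemma.
\end{proof}

\subsection{Proof of \textbf{Theorem}~\ref{thm:exact}}\label{app:exact}
\begin{proof}
Let $c$ be the value of $\rho$ outside $B_R$, and apply \textbf{Lemma}~\ref{lem:shear} to $f=(\rho-c)/\Lambda$. Choose a smooth radial $\chi:\R^d\to[0,1]$ that equals $1$ on $B_{R+1}$, vanishes outside $B_{R+2}$, and has $|\nabla\chi|,\|\nabla^2\chi\|\le C$. Define
\[
\Sigma(x,y)=\big(x-\chi(x,y)a(y),\ y\big).
\]
The displacement $\chi a$ is $CK^{-100}$-Lipschitz in $x$ and $K^{123}$-Lipschitz in $y$. So the conjugate of $\Sigma$ by $D_s$ with $s=K^{124}$ is a single block, and $\Sigma$ is cheap.

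We have $\rho\circ\Sigma=c+\Lambda f^a$ everywhere. On $B_{R+1}$ this is the definition of $f^a$, and elsewhere both sides equal $c$. Changing variables in $x$ for each fixed $y$ shows that $\Sigma^{-1}\#p=u\gamma$, where
\[
u=(c+\Lambda f^a)\,w,\qquad
w=\exp\Big(\chi\langle x,a\rangle-\tfrac12\chi^2|a|^2\Big)\big(1-\langle\nabla_x\chi,a\rangle\big).
\]
Here $w=1$ outside $B_{R+2}$, $\|w-1\|_\infty\le K^{-98}$ and $\Lip(w)\le K^C$. Thus $u\gamma\in\PP(2\Lambda,R+2)$ and $\Lip(u)\le K^CH$.

We check the hypothesis of \textbf{Lemma}~\ref{lem:fine}. For $j_0\le j\le K$, \textbf{Lemma}~\ref{lem:shear} and \eqref{eq:kernel} give
\[
\epsilon_j\le\Lambda(K^{-14}+K^{-98})\le K^{-13}.
\]
For $j>K$, we use $\epsilon_j\le r_j\Lip(u)$. By \eqref{eq:K}, $H\le e^{K/C_0}$, so $\sum_{j>K}\epsilon_j\le2^{-K}K^CH\le K^{-12}$. Hence $\sum_{j\ge j_0}\epsilon_j\le K^{-11}$.

By \textbf{Lemma}~\ref{lem:fine}, a cheap map sends $u\gamma$ to $u_{t_0}\gamma$. By \textbf{Lemma}~\ref{lem:coarse}, another sends $u_{t_0}\gamma$ to $\gamma$. Together with $\Sigma^{-1}$, they give a cheap map from $p$ to $\gamma$. Its inverse is the required $F$.
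\end{proof}

\subsection{Proof of \textbf{Theorem}~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Choose $t$ with $\sigma=\sigma(t)=(\delta/(d\Lambda))^{C_1}$, where $C_1$ is a large universal constant. Let $\rho_t(z)=(\rho*g_\sigma)(e^{-t}z)$. Then $\rho_t\gamma\in\PP(\Lambda)$ and $\Lip(\rho_t)\le\Lambda/\sigma$. Coupling $X\sim p$ with $e^{-t}X+\sigma\xi$ gives
\[
W_2(\rho_t\gamma,p)\le2\sigma\sqrt{\Lambda d}.
\]

Let $R=1+\sqrt d+\sqrt{8\log(1/\sigma)}$, so that $\gamma(B_{R-1}^c)\le\sigma^4$ by Gaussian concentration. Let $\chi:\R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $B_{R-1}$ and to $0$ outside $B_R$. Define
\[
\tilde\rho=\chi\rho_t+(1-\chi)c,\qquad c=\frac{\int(1-\chi)\rho_t\,d\gamma}{\int(1-\chi)\,d\gamma}.
\]
Then $\tilde\rho\gamma\in\PP(\Lambda,R)$ and $\Lip(\tilde\rho)\le2\Lambda/\sigma$. \textbf{Theorem}~\ref{thm:exact} gives $F$ with $F\#\gamma=\tilde\rho\gamma$ and the stated number of blocks. A coupling that leaves the common mass in place gives
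\[
W_2(\tilde\rho\gamma,\rho_t\gamma)^2\le2\int|z|^2|\tilde\rho-\rho_t|\,d\gamma
\le2\Lambda\int_{B_{R-1}^c}|z|^2d\gamma\le4\Lambda d\sigma^2 .
\]
So $W_2(F\#\gamma,p)\le4\sigma\sqrt{\Lambda d}\le\delta$.

For the remaining claims we use the standard inequality
\[
\|\rho_t-\rho\|_{L^1(\gamma)}\le2\sigma\int|\nabla\rho|\,d\gamma
\]
\citep[see][]{ledoux1994}. For smooth $\rho$ it follows by differentiating $\rho(\xi\cos\theta+\xi'\sin\theta)$ over $0\le\theta\le\arcsin\sigma$, where $\xi'$ is an independent copy of $\xi$. It extends to functions of bounded variation by approximation. Under the hypothesis, we get $\|\tilde\rho-\rho\|_{L^1(\gamma)}\le2\sigma/\delta+\Lambda\sigma^4$. This bounds the total variation distance. The sum of the two KL divergences is
\[
\int(\rho-\tilde\rho)\log\frac\rho{\tilde\rho}\,d\gamma\le2\log\Lambda\cdot\|\tilde\rho-\rho\|_{L^1(\gamma)}.
\]
Both bounds are at most $\delta$ when $C_1$ is large enough.
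\end{proof}

\subsection{Proof of \textbf{Lemma}~\ref{lem:flat}}
\begin{proof}
Put $\eta=L^{-4}$ and let $w_0$ be the center of $Q_L$. Given $w_{j-1}$, choose if possible a point $w_j$ with
\[
|w_j-w_{j-1}|\le2h_{j-1},\qquad
\|\partial^j\mathbf G(w_j)\|^2>\|\partial^{j-1}\mathbf G(w_{j-1})\|^2+\eta .
\]
All these difference quotients have norm at most $L$, and $k\eta>L^2$. So the choice is impossible at some first index $j\le k$. Write
\[
\bar w=w_{j-1},\qquad V=\partial^{j-1}\mathbf G(\bar w),\qquad h=h_j,\qquad m=M^2=h_{j-1}/h .
\]
Since $|\bar w-w_0|\le3h_0$, the disk of radius $2h_{j-1}$ about $\bar w$ lies in $Q_L$. On this disk, $\|\partial^j\mathbf G\|^2\le\|V\|^2+\eta$.

Choose a heavy cell $A_0$ of level $j$ whose points are all within $2Mh$ of $\bar w$. The cells $A_i=A_0+ihe_1$, $0\le i<m$, lie in the disk. For $w\in A_0$, telescoping and the Lipschitz bound give
\[
\frac1m\sum_{i=0}^{m-1}\partial^j\mathbf G(w+ihe_1)=\partial^{j-1}\mathbf G(w),
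\qquad\|\partial^{j-1}\mathbf G(w)-V\|\le\frac{4L}M .
\]
Expanding the squares, we find
\[
\frac1m\sum_{i=0}^{m-1}\|\partial^j\mathbf G(w+ihe_1)-V\|^2
\le\eta+2\langle V-\partial^{j-1}\mathbf G(w),V\rangle\le\eta+\frac{8L^2}M\le2\eta .
\]
Average over $w\in A_0$. As $m$ is even, there is an even $i\le m-2$ for which the mean of $\|\partial^j\mathbf G-V\|^2$ over $A_i$ is at most $4\eta$. Take $A=A_i$.
\end{proof}

\subsection{Proof of \textbf{Lemma}~\ref{lem:gap}}
\begin{proof}
Put $q=F\#\gamma$ and $G=F^{-1}$. The formula $\mathbf G(z')=G(z',\cdot)$ defines an $L$-Lipschitz map from $\R^2$ to the Hilbert space $L^2(\gamma_{d-2};\R^d)$. For $d=2$ this space is $\R^2$. Take $j$, $\bar w$ and $A$ from \textbf{Lemma}~\ref{lem:flat}, and write $h=h_j$. Define
\[
V(z'')=\frac{G(\bar w+M^2he_1,z'')-G(\bar w,z'')}{M^2h},\qquad
\Delta(z)=\Big|\frac{G(z+he_1)-G(z)}h-V(z'')\Big|.
\]
Then $|V|\le L$, $\Lip(hV)\le2L/M^2$ and $\Lip(\Delta)\le3L/h$. Since $\rho_*(z)\gamma_2(z')\le1$, \textbf{Lemma}~\ref{lem:flat} and Cauchy--Schwarz give
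\begin{equation}\label{eq:Delta}
\int_{A\times\R^{d-2}}L\Delta\,dp_*\le\frac{2h^2}L .
\end{equation}

First, we show that the map $T(\zeta)=\zeta+hV(F(\zeta)'')$ almost preserves $\gamma$. We have $\Lip(T-\Id)\le2L^2/M^2\le L^{-12}$. So $T$ is a bijection, and $\det DT\ge(1-L^{-12})^d\ge1-L^{-5}$ almost everywhere. Since $|T(\zeta)-\zeta|\le hL$, we also have $\gamma(\zeta)\le e^{2L\sqrt h}\gamma(T(\zeta))$ for $|\zeta|\le h^{-1/2}$. Recall that $h\le M^{-3k}$ and $d\le M$. Thus $L\sqrt h\le L^{-2}$, and Gaussian concentration gives $\gamma(|\zeta|>h^{-1/2})\le h^3$. By a change of variables, every Borel function $0\le\varphi\le1$ satisfies
\begin{equation}\label{eq:almost}
\int\varphi\circ T\,d\gamma\le(1+L^{-1})\int\varphi\,d\gamma+h^3 .
\end{equation}

Next, we build a test function. Put
\[
\psi_0(z)=\frac{\operatorname{dist}(z',\R^2\setminus A)}h,\qquad
\psi_1(z)=\psi_0(z-he_1),\qquad
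\psi=(\psi_0-L\Delta)_+-(1+L^{-1})\psi_1 .
\]
Then $|\psi|\le1$ and $\Lip(\psi)\le4L^2/h$. For $z=F(\zeta)$,
\[
|F(T(\zeta))-(z+he_1)|\le L\,|T(\zeta)-G(z+he_1)|=Lh\Delta(z).
\]
Hence $\psi_1(F(T(\zeta)))\ge(\psi_0-L\Delta)_+(z)$. Applying \eqref{eq:almost} to $\varphi=\psi_1\circ F$ yields
\[
\int\psi\,dq\le h^3 .
\]

Finally, we integrate against the target. The $z'$ marginal of $p_*$ has density $\gamma_2+\alpha f$, where $\alpha=\epsilon c_0\int\chi\,d\gamma_{d-2}\ge\frac34\epsilon c_0$. Each $Y_i$ with $i>j$ covers a fraction $1/M$ of a cell of level $j$. So $f=1$ on $A$ and $f=-1$ on $A+he_1$, except on a fraction at most $k/M=1/L$ of each. The integral of $\psi_0$ over $z'\in\R^2$ is $h^2/6$. Let $g$ be the value of $\gamma_2$ at the center of $A$. Using \eqref{eq:Delta}, we get
\[
\int(\psi_0-L\Delta)_+\,dp_*\ge(g+\alpha)\frac{h^2}6-\frac{Ch^2}L,\qquad
\int\psi_1\,dp_*\le(g-\alpha)\frac{h^2}6+\frac{Ch^2}L .
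\]
When $L_0$ is large in terms of $\epsilon$, it follows that $\int\psi\,dp_*\ge\alpha h^2/4$, and
\[
\BL(q,p_*)\ge\frac h{4L^2}\Big(\frac{\alpha h^2}4-h^3\Big)\ge h^4\ge M^{-20k}
=\exp\big(-40L^6\log(2L^7)\big)>\exp(-L^7).\qedhere
\]
\end{proof}

\subsection{Proof of \textbf{Theorem}~\ref{thm:lower}}\label{app:lower}
\begin{proof}
(a) The squares $Q_L$ are disjoint and lie in the unit disk, and each $f_L$ has integral zero. So $p_*$ is a probability distribution, $|\rho_*-1|\le\epsilon$, and $\rho_*=1$ outside $B_{4\sqrt d}$. The function $f_L$ is constant on the squares of the $h_k$-grid. Its $L^1$ norm and total variation are therefore at most $Ch_0^2/h_k=CM^{-k}$. These bounds are summable in $L$, so $\int|\nabla\rho_*|\,d\gamma\le1$ when $L_0$ is large.

Take $C_\epsilon=(2L_0)^7$, and let $F\in\F_N$ have error at most $\delta\le e^{-C_\epsilon d}$. Apply \textbf{Lemma}~\ref{lem:gap} with $L=\max\{2^N,L_0,\lceil d^{1/7}\rceil\}$. It gives $L^7>\log\frac1\delta\ge C_\epsilon d$. This forces $L=2^N$, so $2^{7N}>\log\frac1\delta$.

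(b) This is the usual bottleneck argument; compare \citet{salmona2022}. Let $\rho=1/\Lambda$ on $\{|z_1|\le2\}$, and let $\rho$ be constant elsewhere. Normalization puts that constant in $[1,22]$, so $p=\rho\gamma\in\PP(\Lambda)$. Suppose $q=F\#\gamma$ has $\BL(q,p)\le1/\Lambda$. Testing against a cutoff in $z_1$ gives $q(|z_1|\le1)\le2/\Lambda$.

Let $\varphi(z)$ be $z_1$ clipped to $[-1,1]$. By symmetry of $p$, $|\int\varphi\,dq|\le1/\Lambda$. Also $\int\varphi^2dq\ge1-2/\Lambda$. The Gaussian Poincar\'e inequality now gives
\[
\frac12\le\operatorname{Var}_\gamma(\varphi\circ F)\le\Lip(F)^2\,q(|z_1|\le1)\le\Big(\frac94\Big)^N\frac2\Lambda .
\]
Since $9/4<e$, this implies $N\ge\log(\Lambda/4)$.
\end{proof}

\subsection{Proof of \textbf{Lemma}~\ref{lem:smooth}}
\begin{proof}
Put $n=\log\frac1\delta$, $s=n^{-3}$ and $r=n^{-4}$. Write $p=\rho\gamma$, let $c$ be the value of $\rho$ outside $B_R$, and let $f=(\rho-c)\gamma$. For a function $\theta$, write $\theta_r(z)=r^{-d}\theta(z/r)$.

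Fix a smooth probability density $\theta$ supported in $B_1$. Fix also a real Schwartz function $\vartheta$ with $\hat\vartheta=1$ on $B_1$ and $|\vartheta(z)|\le C\exp(-\sqrt{|z|}/C)$. Such a function is obtained by taking $\hat\vartheta$ to be an even, compactly supported cutoff of Gevrey class $2$. Let $\kappa$ be $\vartheta_s$ multiplied by a fixed smooth cutoff that equals $1$ on $B_{1/2}$ and vanishes outside $B_1$. For small $\delta$,
\[
\|\kappa\|_1\le C,\qquad\|\nabla\kappa\|_1\le Cn^3,\qquad
\|\kappa-\vartheta_s\|_1\le C\exp(-n^{3/2}/C)\le\delta^2 .
\]

Define
\[
\tilde f=\theta_r*f+(\kappa-\kappa*\theta_r)*f,\qquad\tilde\rho=c+\tilde f/\gamma .
\]
The function $\tilde f$ is supported in $B_{R+2}$, has the same integral as $f$, and is $Cn^4$-Lipschitz. Since $\|\kappa-\kappa*\theta_r\|_1\le r\|\nabla\kappa\|_1\le C/n$, we have $\|\tilde\rho-\theta_r*\rho\|_\infty\le C/n$. For small $\delta$, it follows that $\tilde\rho\gamma\in\PP(2\Lambda,R+2)$ and $\Lip(\tilde\rho)\le Cn^4$.

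The Fourier transform of $\tilde\rho\gamma-p=\tilde f-f$ is $(\hat\kappa-1)(1-\widehat{\theta_r})\hat f$. Its modulus is at most $C\delta^2$ for $|\omega|\le n^3$ and at most $C$ everywhere. Therefore
\[
\MMD(\tilde\rho\gamma,p)^2\le C\delta^4+C\exp(-n^6/C)\le\delta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of \textbf{Theorem}~\ref{thm:mmd}}\label{app:mmd}
\begin{proof}
We begin with the upper bounds. For all $q$ and $p$, $|\hat q(\omega)-\hat p(\omega)|\le\min\{2,|\omega|W_2(q,p)\}$. For a Mat\'ern kernel and $\beta=\min\{\nu,1\}$, this gives
\[
\MMD(q,p)^2\le4\,W_2(q,p)^\beta\int|\omega|^\beta S(|\omega|)\,d\omega\le C\,W_2(q,p)^\beta .
\]
The upper bound in (a) now follows from \textbf{Theorem}~\ref{thm:upper}. For (b), apply \textbf{Theorem}~\ref{thm:exact} to the distribution of \textbf{Lemma}~\ref{lem:smooth}, with $H=C(\log\frac1\delta)^4$.

For the lower bounds, we claim that for every distribution $q$ and every $b\ge1$,
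\begin{equation}\label{eq:compare}
\BL(q,p_*)\le\frac Cb+C\,b^{d/2}S(b)^{-1/2}\,\MMD(q,p_*).
\end{equation}
Fix a Schwartz function $\theta$ with integral one and Fourier support in $B_1$. Let $\varphi$ be $2$-Lipschitz, bounded by $1$ and supported in $B_{b+1}$. The convolution of $\varphi$ with $b^d\theta(b\,\cdot)$ is uniformly within $C/b$ of $\varphi$. It has Fourier support in $B_b$ and $L^2$ norm at most $Cb^{d/2}$. Since $S$ is decreasing, Fourier inversion and Cauchy--Schwarz bound $|\int\varphi\,d(q-p_*)|$ by the right side of \eqref{eq:compare}.

Now let $\psi$ be a test function for $\BL$. Let $\chi$ be a $1$-Lipschitz cutoff that equals $1$ on $B_b$ and vanishes outside $B_{b+1}$. Then
\[
\Big|\int\psi\,d(q-p_*)\Big|\le\Big|\int\chi\psi\,d(q-p_*)\Big|+\Big|\int\chi\,d(q-p_*)\Big|+2p_*(B_b^c).
\]
The first two terms were just bounded, and the last is at most $C/b$. This proves \eqref{eq:compare}.

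Suppose $\MMD(F\#\gamma,p_*)\le\delta$. For a Mat\'ern kernel, take $b=\delta^{-c}$ with $c>0$ small. Then $\BL(F\#\gamma,p_*)\le C\delta^c$. For a Gaussian kernel, take $b=c\sqrt{\log(1/\delta)}$ with $c>0$ small. Then $\BL(F\#\gamma,p_*)\le C(\log\frac1\delta)^{-1/2}$. In the two cases, \textbf{Theorem}~\ref{thm:lower}(a) gives $N=\Omega(\log\log\frac1\delta)$ and $N=\Omega(\log\log\log\frac1\delta)$, respectively. Since $p_*\in\PP(2,4\sqrt d)\subset\PP(\Lambda,R)$, the proof is complete.
\end{proof}

\end{document}
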